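# A Short Convergence Proof for Dual Splitting in Distributed Economic Dispatch

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wang, Xu, Zhu and Chen (2020) proposed a dual splitting algorithm for economic dispatch in multi-energy systems. They proved that its iterates converge and that their squared successive differences are $O(1/k)$. This paper gives a short, self-contained proof in the same setting: a fixed undirected network with a positive definite weight matrix, convex costs with a smooth and a proximal part, and an existing primal-dual solution. A change of variables turns the algorithm into three update relations whose coupling terms cancel. One inequality for a sum of three squares then yields both convergence and the rate. The proof covers the stepsizes $\gamma<1/(\tau\rho+L_f/2)$, which include the original range $\gamma<1/(\tau\rho+2L_f)$, and gives $o(1/k)$. An example shows that the distance to the solution need not decay at this rate.

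**Keywords:** Multi-energy systems, economic dispatch, distributed algorithm, splitting method, nonergodic rate

## 1. INTRODUCTION

A multi-energy system supplies electricity and heat through energy hubs, each with its own costs and operating limits. The economic dispatch (ED) problem asks for the cheapest operating point at which supply meets demand. Wang et al. (2020) reduced it to a convex program with a linear coupling constraint, and solved that program by an algorithm in which neighbors exchange only dual variables. Their main result, Theorem 8, gives convergence to an optimal pair at a nonergodic rate of $O(1/k)$. As their estimate (18) specifies, the rate concerns the squared difference of consecutive iterates.

Their proof uses a conservation law, a coupled $3\times3$ block metric, a Lyapunov function with a Bregman correction, and Schur complement estimates. It also rests on two lemmas whose proofs are omitted with a reference to (Xu et al., 2019).

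The simplest alternative known to us treats the algorithm as a primal-dual method of the type in (Condat, 2013; Vũ, 2013). One shows that a coupled metric is positive definite and transfers the Baillon–Haddad theorem to it. One then composes averaged operators and invokes the Krasnosel'skiĭ–Mann theorem with its rate (Davis and Yin, 2016). Pu et al. (2026) follow this route for PG-EXTRA. The direct Condat–Vũ descent estimate in (Dai and Yan, 2026, Sec. 5.1) avoids the operator calculus, but it keeps the coupled metric and cocoercivity.

Here we remove the coupling from the metric before estimating anything. This gives two contributions:

1) We rewrite the algorithm so that the extrapolation disappears and the Lyapunov function is a sum of three squares. No conservation lemma, inverse Laplacian, block positivity test or Bregman correction is needed.

2) We derive the whole theorem from one inequality between two steps of the algorithm. From convex analysis we use only the two tangent bounds of a smooth convex function, the optimality condition of the proximal map, and the monotonicity and closedness of a subdifferential.

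The ingredients have precedents. Shifting the dual index is the known link between primal-dual methods and proximal multiplier methods (Esser et al., 2010; Chambolle and Pock, 2011). In particular, a proximal matrix of the form of our $P$ appears in (Ma et al., 2023). A running sum multiplied by a matrix square root is used in the analysis of EXTRA (Shi et al., 2015). Our gradient estimate is the textbook argument for cocoercivity with the displacement left free; compare the three-point inequality in (Valkonen, 2017, Lemma B.1). The final passage from the inequality to convergence and a rate is classical (Bauschke and Combettes, 2011; Davis and Yin, 2016), and we write it out. The wider stepsize range is the usual Condat–Vũ range, and we claim no novelty for it or for the order $o(1/k)$. What we add is the choice of variables (4) and the short proof it permits.

Section 2 states the problem and Section 3 rewrites the algorithm. Section 4 proves the theorem. Section 5 gives an example on the meaning of the rate, and Section 6 concludes.

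**Notations:** Local vectors $x_i$ are stacked into $x$, the $k$-th iterate is $x_k$, and $\Delta x_k=x_k-x_{k-1}$. For symmetric $M$ we write $\langle a,b\rangle_M=\langle Ma,b\rangle$ and $\|a\|_M^2=\langle a,a\rangle_M$. The spectral radius is $\rho(\cdot)$ and the all-ones vector is $\mathbf 1$. For proper closed convex $g$, the relation $x=\operatorname{prox}_{\gamma g}(a)$ is equivalent to $a-x\in\gamma\,\partial g(x)$.

## 2. PROBLEM FORMULATION

### 2.1 Communication Network Model

There are $m$ hubs on a fixed undirected graph with weight matrix $W$.

**Assumption 1.** $W=W^T\succ0$, $W\mathbf 1=\mathbf 1$, and $\rho(W-\mathbf 1\mathbf 1^T/m)<1$.

Each hub transmits a vector in $\mathbf R^\ell$, and from now on $W$ stands for $W\otimes I_\ell$. Let
$$\mathcal C=\{y: y_1=\dots=y_m\},\qquad \mathcal C^\perp=\Big\{\xi:\sum_i\xi_i=0\Big\}.$$
By Assumption 1, $W$ is the identity on $\mathcal C$ and has eigenvalues in $(0,1)$ on $\mathcal C^\perp$.

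### 2.2 ED Problem

The convex form of the ED problem is
$$\min_x\ \sum_{i=1}^m\big(f_i(x_i)+g_i(x_i)\big)\qquad\text{s.t.}\quad\sum_{i=1}^mD_ix_i=\sum_{i=1}^md_i. \tag{1}$$
In (Wang et al., 2020), $x_i=(s_i^e,s_i^g,\beta_i)$ consists of the electricity supply, the gas supply and a transformed dispatch factor. There $D_i=[I_2\ \ u_i]$ with $u_i\neq0$, the cost $f_i$ depends on the two supplies, and $g_i$ is the indicator of a box. Our proof allows arbitrary matrices $D_i$ with $\ell$ rows.

**Assumption 2.** Each $f_i$ is convex with an $L_{f_i}$-Lipschitz gradient. Each $g_i$ is a proper closed convex function.

Put $f(x)=\sum_i f_i(x_i)$, $g(x)=\sum_i g_i(x_i)$, $L_f=\max_iL_{f_i}$ and $D=\operatorname{diag}(D_1,\dots,D_m)$. We call $(y,x)$ an *optimal pair* if
$$y\in\mathcal C,\qquad d-Dx\in\mathcal C^\perp,\qquad D^Ty\in\nabla f(x)+\partial g(x). \tag{2}$$
These are the saddle point conditions of (1): $x$ is a minimizer, and the common block of $y$ is a Lagrange multiplier.

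**Assumption 3.** An optimal pair exists.

**Remark 4.** Assumption 3 is implicit in (Wang et al., 2020, Lemma 7 and Theorem 8), and it is necessary for convergence to an optimal pair. When the $g_i$ are indicators of bounded boxes, it holds whenever (1) is feasible. Indeed, a minimizer exists by compactness, and multipliers exist because all constraints are affine.

## 3. THE DISTRIBUTED ALGORITHM IN SHIFTED VARIABLES

### 3.1 The Algorithm

**Algorithm 1** (Wang et al., 2020). Fix $\tau,\gamma>0$, set $\xi_0=d$, and choose any $y_0,x_0$. For $k\ge0$, compute
$$y_{k+1}=Wy_k+\tau(\xi_k-Dx_k), \tag{3a}$$
$$\xi_{k+1}=\xi_k-\tau^{-1}(I-W)y_{k+1}, \tag{3b}$$
$$x_{k+1}=\operatorname{prox}_{\gamma g}\big(x_k-\gamma\nabla f(x_k)+\gamma D^T(2y_{k+1}-y_k)\big). \tag{3c}$$

The original algorithm also recovers the physical variables from $x_{k+1}$. That step does not affect the iteration.

### 3.2 Change of Variables

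Define
$$B=(W^{-1}-I)^{1/2},\qquad v_k=B\sum_{t=1}^ky_t,\qquad z_k=(y_{k+1},v_{k+1},x_k). \tag{4}$$
Thus $x_k$ is grouped with the *next* dual iterate. The matrix $B$ is symmetric and commutes with $W$. It satisfies $WB^2=I-W$, $\ker B=\mathcal C$ and $\operatorname{range}(WB)=\mathcal C^\perp$. We abbreviate
$$A=W^{-1}D,\qquad b=W^{-1}d,\qquad P=\gamma^{-1}I-\tau D^TW^{-1}D.$$

For $z=(y,v,x)$ and $z^+=(y^+,v^+,x^+)$, write $z\rightsquigarrow z^+$ if there is $p\in\nabla f(x)+\partial g(x^+)$ such that
$$\begin{aligned}
y^+-y&=\tau(b-Ax^+)-Bv^+,\\
v^+-v&=By^+,\\
P(x^+-x)&=A^Ty^+-p.
\end{aligned}\tag{5}$$
Call $z$ *stationary* if $z\rightsquigarrow z$.

**Lemma 5.** Under Assumptions 1 and 2, $z_{k-1}\rightsquigarrow z_k$ for all $k\ge1$. Moreover, $(y,x)$ is an optimal pair if and only if $(y,v,x)$ is stationary for some $v$.

**Proof.** Summing (3b) gives $\tau\xi_k=\tau d-WBv_k$. Eliminating $\xi_k$ between (3a) and (3b) gives $W\Delta y_{k+1}=\tau(\xi_{k+1}-Dx_k)$. Hence, for $k\ge0$,
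$$\Delta y_{k+1}=\tau(b-Ax_k)-Bv_{k+1},\qquad \Delta v_{k+1}=By_{k+1}. \tag{6}$$
These are the first two lines of (5).

For $k\ge1$, subtract the first equation of (6) at $k-1$ from the same equation at $k$. Since $I+B^2=W^{-1}$, we get
$$2y_k-y_{k-1}=W^{-1}y_{k+1}+\tau A\Delta x_k.$$
By (3c), $\gamma^{-1}\Delta x_k=D^T(2y_k-y_{k-1})-p$ for some $p\in\nabla f(x_{k-1})+\partial g(x_k)$. Substitution gives the third line of (5).

Finally, stationarity means $By=0$, $\tau(d-Dx)=WBv$ and $D^TW^{-1}y\in\nabla f(x)+\partial g(x)$. The first condition says $y\in\mathcal C$, and then $W^{-1}y=y$. The second holds for some $v$ exactly when $d-Dx\in\mathcal C^\perp$. This is (2). ∎

## 4. CONVERGENCE ANALYSIS

Let $\rho=\rho(D^TW^{-1}D)$ and suppose that
$$\gamma\,(\tau\rho+L_f/2)<1. \tag{7}$$
Then $P\succeq\mu I$ with $\mu=\gamma^{-1}-\tau\rho>L_f/2$. Consequently $\kappa=1-L_f/(2\mu)$ is positive, and $H=\operatorname{diag}(I,I,\tau P)$ defines the norm
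$$\|z\|_H^2=\|y\|^2+\|v\|^2+\tau\|x\|_P^2.$$

**Lemma 6.** Let Assumptions 1 and 2 and condition (7) hold. If $z\rightsquigarrow z^+$ and $\tilde z\rightsquigarrow\tilde z^+$, then $e=z-\tilde z$ and $e^+=z^+-\tilde z^+$ satisfy
$$\|e^+\|_H^2+\kappa\|e^+-e\|_H^2\le\|e\|_H^2. \tag{8}$$

**Proof.** Write $e=(e_y,e_v,e_x)$, and likewise for $e^+$. Subtract the two copies of (5), take inner products of the three lines with $e_y^+$, $e_v^+$ and $\tau e_x^+$ respectively, and add. The terms containing $A$ cancel, and so do those containing $B$. Since $\partial g$ is monotone,
$$\langle e^+-e,e^+\rangle_H=\tau\langle\tilde p-p,e_x^+\rangle\le\tau\langle\nabla f(\tilde x)-\nabla f(x),e_x^+\rangle. \tag{9}$$

Put $h=(e_x-e_x^+)/2$. Convexity and $L_f$-smoothness give
$$f(\tilde x)+\langle\nabla f(\tilde x),e_x-h\rangle\le f(x-h)\le f(x)-\langle\nabla f(x),h\rangle+\tfrac{L_f}{2}\|h\|^2,$$
$$f(x)-\langle\nabla f(x),e_x-h\rangle\le f(\tilde x+h)\le f(\tilde x)+\langle\nabla f(\tilde x),h\rangle+\tfrac{L_f}{2}\|h\|^2.$$
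Adding these and using $e_x-2h=e_x^+$ yields $\langle\nabla f(\tilde x)-\nabla f(x),e_x^+\rangle\le L_f\|h\|^2$. By (9),
$$2\langle e^+-e,e^+\rangle_H\le\tfrac{\tau L_f}{2}\|e_x^+-e_x\|^2\le(1-\kappa)\|e^+-e\|_H^2.$$
The left side equals $\|e^+\|_H^2-\|e\|_H^2+\|e^+-e\|_H^2$, which proves (8). ∎

**Theorem 7.** Let Assumptions 1–3 hold, and let $\tau,\gamma>0$ satisfy (7). This includes every $\gamma<1/(\tau\rho+2L_f)$. Then the sequence $(y_k,x_k)$ of Algorithm 1 converges to an optimal pair. For every stationary $z^*$ and every $k\ge1$,
$$\|\Delta z_k\|_H^2\le\frac{\|z_0-z^*\|_H^2}{\kappa k}. \tag{10}$$
Moreover, $q_k=(y_k,\xi_k,x_k)$ satisfies $\|\Delta q_k\|^2=o(1/k)$ in every norm.

**Proof.** A stationary $z^*$ exists by Assumption 3 and Lemma 5. Put $r_k=\|\Delta z_k\|_H^2$. Use Lemma 6 to compare $z_{k-1}\rightsquigarrow z_k$ first with $z^*\rightsquigarrow z^*$ and then with $z_k\rightsquigarrow z_{k+1}$. This gives
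$$\|z_k-z^*\|_H^2+\kappa r_k\le\|z_{k-1}-z^*\|_H^2,\qquad r_{k+1}\le r_k. \tag{11}$$
Hence $\kappa kr_k\le\kappa\sum_{t\ge1}r_t\le\|z_0-z^*\|_H^2$, which is (10). Also $kr_k\le2\sum_{t>k/2}r_t\to0$. The rate for $\Delta q_k$ follows because $\Delta z_k=(\Delta y_{k+1},\Delta v_{k+1},\Delta x_k)$ and $\tau\Delta\xi_k=-WB\Delta v_k$.

By (11), $(z_k)$ is bounded, so some subsequence $z_{k_j}$ tends to a point $\bar z$. Since $r_k\to0$, we also have $z_{k_j+1}\to\bar z$. As $\nabla f$ is continuous and $\partial g$ has a closed graph, (5) passes to the limit, so $\bar z$ is stationary. By (11) with $z^*=\bar z$, the sequence $\|z_k-\bar z\|_H$ is nonincreasing. It tends to zero along a subsequence, so $z_k\to\bar z$. By Lemma 5, the limit of $(y_k,x_k)$ is an optimal pair. ∎

This completes the proof of Theorem 8 of (Wang et al., 2020). The next remark is not needed for it, but shows that the explicit constant in their proof is recovered too.

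**Remark 8.** Wang et al. (2020) use the norm
$$\|(y,\xi,x)\|_G^2=\|y\|_W^2-2\tau\langle y,Dx\rangle+\tfrac\tau\gamma\|x\|^2+\tau^2\|\xi\|_{Q^{-1}}^2,$$
where $Q$ equals $I-W$ on $\mathcal C^\perp$ and $I$ on $\mathcal C$. Given an optimal pair, put $q^*=(y^*,Dx^*,x^*)$ and choose a stationary $z^*=(y^*,v^*,x^*)$ with $v^*\in\mathcal C^\perp$.

Let $(y,\xi,x)$ be $\Delta q_k$ or $q_0-q^*$, and let $(y',v',x)$ be $\Delta z_k$ or $z_0-z^*$ respectively. By (6) and stationarity,
$$y-\tau Ax=y'+Bv',\qquad \tau\xi=-WB(v'-By'),\qquad v'-By'\in\mathcal C^\perp.$$
Completing the square and using $W(I+B^2)=I$, we find
$$\|(y,\xi,x)\|_G^2=\|y'+Bv'\|_W^2+\|v'-By'\|_W^2+\tau\|x\|_P^2=\|(y',v',x)\|_H^2.$$
So (10) is exactly
$$\|\Delta q_k\|_G^2\le\frac{\|q_0-q^*\|_G^2}{\kappa k}.$$

The constant in their estimate (18) is $V_0/(1-2cL_f)$, where $c>1/\mu$, $2cL_f<1$, and
$$V_0=\|q_0-q^*\|_G^2-2\tau\big(f(x^*)-f(x_0)-\langle\nabla f(x_0),x^*-x_0\rangle\big).$$
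With $\theta=L_f/\mu$, smoothness gives $V_0\ge(1-\theta)\|q_0-q^*\|_G^2$. Since $(1-\theta)\kappa\ge1-2\theta\ge1-2cL_f$, our constant is at most theirs.

## 5. EXAMPLE

We show that the $O(1/k)$ rate cannot be read as a bound on the distance to the solution, or on its square, even for a single hub. Theorem 7 does not depend on this section.

### 5.1 Parameter Settings

Take $m=1$, so that $W=I$ and $B=0$, and drop the variable $v$. Let $D=[I_2\ \ u]$ with $u\ne0$. Let $g$ be the indicator of a box whose interior contains a point $x^*=(s^{e*},s^{g*},\beta^*)$ with $Dx^*=d$. Set
$$f(x)=\psi(s^e-s^{e*})+\psi(s^g-s^{g*}),\qquad \psi(0)=\psi'(0)=0,\quad\psi''(t)=\min\{t^4,1\}.$$
Assumptions 1–3 hold with $L_f=1$, and $(0,x^*)$ is the only optimal pair. Take any stepsizes satisfying (7), and translate $x^*$ to the origin. Since $y_0$ and $x_0$ are arbitrary, so is $z_0=(y_1,x_0)$.

### 5.2 A Lower Bound on the Distance

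If $z_0$ is small, (11) keeps every $x_k$ in the interior of the box. Then (5) reads
$$x^+=\gamma\big(Px+D^Ty-\nabla f(x)\big),\qquad y^+=y-\tau Dx^+.$$
Thus $z_{k+1}=Mz_k+\varepsilon_k$, where $M$ is the linear step for $f=g=0$, and $\|\varepsilon_k\|_H\le C\|z_k\|_H^5$ for a constant $C>0$.

The fixed vectors of $M$ form the line $F=\{0\}\times\ker D$. Its $H$-orthogonal complement $F'=\mathbf R^2\times\operatorname{range}D^T$ is invariant under $M$. Lemma 6 with $f=g=0$ gives $\|Mz\|_H<\|z\|_H$ for $z\notin F$. By compactness, $M$ has norm $\nu<1$ on $F'$.

Let $a_k$ and $a_k'$ be the $H$-norms of the components of $z_k$ in $F$ and $F'$, and put $K=6C$. Choose a small nonzero $z_0\in F$ with $Ka_0^4\le(1-\nu)/8$. By (11), $a_k\le a_0$ for all $k$. If $a_k'\le a_k$, then $\|\varepsilon_k\|_H\le Ka_k^5$, and so
$$a_{k+1}'\le a_k(\nu+Ka_k^4)\le a_k(1-Ka_k^4)\le a_{k+1}.$$
By induction this chain holds for all $k$, and $a_k>0$.

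Since $(1-t)^{-4}\le1+8t$ on $[0,1/8]$, we obtain $a_{k+1}^{-4}\le a_k^{-4}+8K$. As $P=\gamma^{-1}I$ on $\ker D$, it follows that
$$\|x_k-x^*\|^2\ge\frac\gamma\tau a_k^2\ge\frac\gamma\tau\big(a_0^{-4}+8Kk\big)^{-1/2},$$
which is not $O(1/k)$.

## 6. CONCLUSION

Grouping each primal iterate with the next dual iterate puts the dual splitting algorithm in the form (5), where the coupling terms cancel. Under Assumptions 1–3 and the stepsize condition (7), two uses of inequality (8) give convergence to an optimal pair and an $o(1/k)$ rate for squared successive differences. The change of variables depends on a fixed symmetric positive definite $W$, so directed and time-varying networks are not covered.

## REFERENCES

Bauschke, H.H. and Combettes, P.L. (2011). *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*. Springer, New York.

Chambolle, A. and Pock, T. (2011). A first-order primal-dual algorithm for convex problems with applications to imaging. *Journal of Mathematical Imaging and Vision*, 40, 120–145.

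Condat, L. (2013). A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. *Journal of Optimization Theory and Applications*, 158, 460–479.

Dai, S. and Yan, M. (2026). Unified ergodic primal-dual gap rates with unhalved primal stepsizes. arXiv:2606.21482.

Davis, D. and Yin, W. (2016). Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*, 115–163. Springer.

Esser, E., Zhang, X., and Chan, T.F. (2010). A general framework for a class of first order primal-dual algorithms for convex optimization in imaging science. *SIAM Journal on Imaging Sciences*, 3(4), 1015–1046.

Ma, Y., Cai, X., Jiang, B., and Han, D. (2023). Understanding the convergence of the preconditioned PDHG method: a view of indefinite proximal ADMM. arXiv:2301.02984.

Pu, Y., Tam, M.K., and Timms, L. (2026). A fast proximal-gradient algorithm for decentralised optimisation. arXiv:2611.13521.

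Shi, W., Ling, Q., Wu, G., and Yin, W. (2015). EXTRA: An exact first-order algorithm for decentralized consensus optimization. *SIAM Journal on Optimization*, 25(2), 944–966.

Valkonen, T. (2017). Testing and non-linear preconditioning of the proximal point method. arXiv:1703.05705.

Vũ, B.C. (2013). A splitting algorithm for dual monotone inclusions involving cocoercive operators. *Advances in Computational Mathematics*, 38, 667–681.

Wang, Z., Xu, J., Zhu, S., and Chen, C. (2020). A dual splitting method for distributed economic dispatch in multi-energy systems. In *Preprints of the 21st IFAC World Congress*, Berlin.

Xu, J., Zhu, S., Soh, Y.C., and Xie, L. (2019). A dual splitting approach for distributed resource allocation with regularization. *IEEE Transactions on Control of Network Systems*, 6(1), 403–414.
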